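# MINIMAX VARIANCE M-ESTIMATORS FOR ARBITRARY NOMINAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Collins and Wiens (1985) characterized the least informative density in an $\varepsilon$-contamination neighbourhood of a smooth, positive, univariate or spherical density with finite information. We solve the problem for an arbitrary nominal distribution, in any dimension, with continuous positive weights. Apart from one boundary value of $\varepsilon$, treated separately, there are two cases. Either the information is infinite throughout the neighbourhood, or a least informative density is obtained from a least superharmonic majorant of the square root of the nominal density. It is unique when its information is positive, and in one dimension it has a closed form. For symmetric location on the line, in the second case, M-estimators attain the bound uniformly over all symmetric contaminations and are asymptotically minimax among all estimators. For the multivariate normal, the spherical solution maximizes the information bound for mean squared error over all contaminations of finite information when $\varepsilon$ is small, but not when $\varepsilon$ is near 1.

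*Key words and phrases.* Robust estimation, minimax variance, Fisher information, obstacle problem.

**1. Introduction and summary.** Huber (1964) reduced minimax variance estimation of location to the minimization of Fisher information over the densities

$$f=(1-\varepsilon)h+\varepsilon g, \tag{1.1}$$

and found the minimizer $f_0$ for log-concave $h$. Theorem 3 of Collins and Wiens (1985), hereafter CW, dispenses with log-concavity and admits weight functions, so that it covers spherical location and scatter. It requires $h$ to be positive, to have finite information and to have a continuously differentiable score. Its conclusion is a list of seven conditions on an unknown, possibly infinite, family of intervals, with unknown constants on each. Contaminations without densities are covered only under a further hypothesis on the solution.

We remove these hypotheses and the restriction to one variable, and we replace the list of conditions by a construction. For example, let $h$ be any continuous probability density on the line with $\sum_j\sup_{[j,j+1]}h<\infty$. Then

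$$f_0(x)=(1-\varepsilon)\sup_{s,t>0}\left[\frac{\sqrt{h(x-s)}\,\sinh kt+\sqrt{h(x+t)}\,\sinh ks}{\sinh k(s+t)}\right]^2, \tag{1.2}$$

where $k>0$ is the unique number for which $\int f_0=1$.

Several ingredients are known. Passing to $\sqrt f$ is classical (Huber, 1974, 1981). Koenker and Gu (2026), the closest recent work that we know, write down the resulting complementarity conditions and solve them for a particular mixture of two normals; for other mixtures they use numerical optimization. The least supersolution property is standard for obstacle problems (Kinderlehrer and Stampacchia, 1980). The change of variable that turns superharmonic functions into concave ones comes from optimal stopping (Dayanik and Karatzas, 2003). A different concave majorant is used by Feng, Kao, Xu and Samworth (2024) to optimize monotone scores at a fixed error density.

Section 2 contains the main result, Theorem 3, and the closed form, Theorem 4. Section 3 gives examples. These show that the "coth" solutions listed in CW never occur for location on the line, and that for multivariate location a substochastic solution requires dimension at least five. They also examine the restriction to spherical contamination in the normal model. Section 4 passes from variance functionals to actual estimators, for location on the line only.

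**2. The general theory.** Let $\Omega\subseteq\mathbb R^d$ be open and connected. We assume only that

(C) $\nu$ is a continuous positive function on $\Omega$, and $\eta$ is a continuous function on $\Omega$ whose values are symmetric positive definite matrices.

Put $\sigma=\nu\eta$, $dm=\nu\,dx$ and $|z|_\eta^2=z\cdot\eta z$. Densities are taken with respect to $m$. Fix $0<\varepsilon<1$ and a measure $H$ with $0<H(\Omega)\le1$, and let

$$\mathcal F=\{(1-\varepsilon)H+\varepsilon G\mid G\ge0,\ G(\Omega)\le1\}.$$

Let $\Psi_c$ be the class of vector fields $\psi$ with $\sigma\psi\in C_c^1(\Omega;\mathbb R^d)$. Define

$$D\psi=\nu^{-1}\operatorname{div}(\sigma\psi),\qquad J(\psi)=2D\psi-|\psi|_\eta^2,\qquad V(\psi,F)=\frac{\int|\psi|_\eta^2\,dF}{(\int D\psi\,dF)^2},$$

with $V=\infty$ when the denominator vanishes. Since $1/V(\psi,F)=\sup_{c\in\mathbb R}\int J(c\psi)\,dF$, the information is

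$$I(F)=\sup_{\psi\in\Psi_c}1/V(\psi,F)=\sup_{\psi\in\Psi_c}\int J(\psi)\,dF .$$

If $I(F)<\infty$, then $F$ has a weakly differentiable density $f$ by Lemma 1 below. In that case we extend $V$ to all $\psi\in L^2(F)$ by reading $\int D\psi\,dF$ as $-\int\psi\cdot\eta\nabla f\,dm$.

EXAMPLE 2.1. With $\Omega=(0,\infty)$, and $\nu$ equal to twice the function so named in CW, we obtain their functionals $V$, $J$ and $I$. The choice $\Omega=(0,r)$ gives the redescending problem of their Section 4.

EXAMPLE 2.2. Multivariate location corresponds to $\Omega=\mathbb R^d$, $\nu=1$, $\eta=\mathrm{Id}$. Suppose that $F$ is invariant, and $\psi$ equivariant, under permutations and sign changes of the coordinates. Then the matrices in the sandwich formula are scalar, and the asymptotic covariance is $d\,V(\psi,F)\,\mathrm{Id}$. No spherical symmetry is involved.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$, and set

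$$\mathcal E(u,v)=4\int\nabla u\cdot\eta\nabla v\,dm,\qquad \mathcal E_\lambda(u,v)=\mathcal E(u,v)+\lambda\langle u,v\rangle .$$

We abbreviate $\mathcal E_\lambda(u,u)$ to $\mathcal E_\lambda(u)$. The space $\mathcal D=\{u\in H^1_{\rm loc}(\Omega)\mid\mathcal E_1(u)<\infty\}$ is a Hilbert space under each $\mathcal E_\lambda$, $\lambda>0$. It is closed under taking positive parts, and $\mathcal E_\lambda(u^+,u^-)=0$. Call $u\in\mathcal D$ *$\lambda$-superharmonic* if $\mathcal E_\lambda(u,v)\ge0$ for all nonnegative $v\in\mathcal D$. Inequalities between functions are understood almost everywhere.

The first lemma is a version of Theorem 4.2 of Huber (1981); see also Ruckdeschel (2010).

**LEMMA 1.** *A finite measure $F$ has $I(F)<\infty$ if and only if $dF=v^2dm$ with $0\le v\in\mathcal D$. In that case $I(F)=\mathcal E(v)$.*

PROOF. If $dF=v^2dm$ with $v\in\mathcal D$, integration by parts and the Cauchy–Schwarz inequality give $I(F)\le\mathcal E(v)$.

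Suppose that $I(F)<\infty$. The Riesz theorem yields $\xi$ with $\int|\xi|_\eta^2dF\le I(F)$ and $\int D\psi\,dF=\int\psi\cdot\eta\xi\,dF$ for all $\psi\in\Psi_c$. Thus the measure $\mu=F/\nu$ has distributional gradient $-\xi\mu$. A measure whose gradient is a measure is given by a function of locally bounded variation. Hence $dF=f\,dm$ and $\nabla f=-\xi f$. Differentiating $\sqrt{f+\delta}$ and letting $\delta\downarrow0$ shows that $v=\sqrt f$ has gradient $-\xi v/2$. So $\mathcal E(v)\le I(F)$. $\square$

When $H$ has a density $h$, put $\varphi=\sqrt h$ and $K=\{v\in\mathcal D\mid v\ge\varphi\}$. If the closed convex set $K$ is nonempty and $\lambda>0$, let $u_\lambda$ be the unique minimizer of $\mathcal E_\lambda$ on $K$. Put $M(\lambda)=\|u_\lambda\|^2$.

**LEMMA 2.** *Suppose that $K\ne\emptyset$.*

(i) *$u_\lambda$ is the least $\lambda$-superharmonic majorant of $\varphi$, and $u_\lambda>0$.*

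(ii) *$u_\lambda$ is nonincreasing in $\lambda$. The function $M$ is continuous, tends to $M(\infty)=\inf_K\|v\|^2$, and is strictly decreasing wherever it exceeds $M(\infty)$.*

(iii) *If $M(0)=\lim_{\lambda\downarrow0}M(\lambda)$ is finite, then $u_0=\sup_\lambda u_\lambda$ minimizes $\mathcal E$ on $K$ and is the least $0$-superharmonic majorant of $\varphi$.*

PROOF. The minimizer $u=u_\lambda$ is characterized in $K$ by

$$\mathcal E_\lambda(u,v-u)\ge0\qquad\text{for all }v\in K. \tag{2.1}$$

Taking $v\ge u$ shows that $u$ is $\lambda$-superharmonic. For any $v\in K$, apply (2.1) to $\min(u,v)$ to obtain

$$\mathcal E_\lambda(u,(u-v)^+)=0. \tag{2.2}$$

If $v$ is also $\lambda$-superharmonic, then $z=(u-v)^+$ satisfies $\mathcal E_\lambda(z)=\mathcal E_\lambda(u-v,z)\le0$, so $u\le v$. By the weak Harnack inequality (Gilbarg and Trudinger, 1983, Theorem 8.18), a nonnegative supersolution on a connected set is either zero or locally bounded away from zero. This proves (i).

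A nonnegative $\lambda$-superharmonic function is $\lambda'$-superharmonic for $\lambda'>\lambda$, which gives monotonicity. Adding (2.1) for $\lambda$ and for $\lambda'$ gives

$$\mathcal E_\lambda(u_\lambda-u_{\lambda'})\le(\lambda'-\lambda)\langle u_{\lambda'},u_\lambda-u_{\lambda'}\rangle,$$

and hence continuity. The limit $M(\infty)$ is identified by $\lambda M(\lambda)\le\mathcal E(v)+\lambda\|v\|^2$ for $v\in K$. If $M(\lambda)=M(\lambda')$ with $\lambda\ne\lambda'$, then $u_\lambda=u_{\lambda'}=u$. Subtracting the two versions of (2.2) gives $\langle u,(u-v)^+\rangle=0$. So $u\le v$ for all $v\in K$, and $M(\lambda)=M(\infty)$.

For (iii), note that $\mathcal E(u_\lambda)\le\mathcal E(v)+\lambda\|v\|^2$ for $v\in K$. Therefore $u_\lambda\to u_0$ weakly in $\mathcal D$, and $\mathcal E(u_0)\le\mathcal E(v)$. It follows as before that $u_0$ is $0$-superharmonic. Any other $0$-superharmonic majorant dominates every $u_\lambda$, by (i). $\square$

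We can now state the main result. Put

$$\tau=H(\Omega)+\varepsilon/(1-\varepsilon),\qquad I_0=\inf_{\mathcal F}I(F).$$

**THEOREM 3.** *Assume* (C).

(A) *For every $H$,*

$$\sup_{\psi\in\Psi_c}\min_{F\in\mathcal F}\int J(\psi)\,dF=I_0,\qquad \inf_{\psi\in\Psi_c}\sup_{F\in\mathcal F}V(\psi,F)=1/I_0. \tag{2.3}$$

(B) *If $H$ has no density, or $K=\emptyset$, or $\tau<M(\infty)$, then $I_0=\infty$. If $\tau=M(\infty)$, the only member of $\mathcal F$ that can have finite information is the one with density $(1-\varepsilon)(\inf_\lambda u_\lambda)^2$.*

(C) *Suppose that $K\neq\emptyset$ and $\tau>M(\infty)$. Let $\lambda=0$ if $M(0)\le\tau$, and otherwise let $\lambda$ be the unique root of $M(\lambda)=\tau$. Then the measure $F_0$ with density*

$$f_0=(1-\varepsilon)u_\lambda^2 \tag{2.4}$$

*minimizes $I$ over $\mathcal F$, and*

$$\frac{I_0}{1-\varepsilon}=\inf_K\mathcal E+\int_0^\infty(M(s)-\tau)^+ds<\infty. \tag{2.5}$$

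*Its contaminating measure is substochastic if and only if $M(0)<\tau$. We have $I_0=0$ if and only if $m(\Omega)\operatorname{ess\,sup}h\le\tau$. Otherwise $F_0$ is the only minimizer.*

(D) *In case* (C), *with $I_0>0$, put $\psi_0=-\nabla f_0/f_0$. For every $F\in\mathcal F$ with $I(F)<\infty$ we have $\psi_0\in L^2(F)$, and*

$$V(\psi_0,F)\le1/I_0=V(\psi_0,F_0)\le V(\psi,F_0)\qquad\text{for all }\psi\in L^2(F_0).$$

*Every sequence approaching the first supremum in* (2.3) *converges to $\psi_0$ in $L^2(F_0)$.*

PROOF. The set $\mathcal F$ is convex and vaguely compact. The integral $\int J(\psi)dF$ is affine and continuous in $F$, and concave in $\psi$. These are sufficient conditions for interchanging $\sup_\psi$ and $\min_F$ (Fan, 1953, Theorem 2), which gives the first identity in (2.3). The second follows from $\int J(\psi)dF\le1/V(\psi,F)\le I(F)$.

By Lemma 1, the members of $\mathcal F$ with finite information are exactly those with density $(1-\varepsilon)v^2$, where

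$$v\in K,\qquad\|v\|^2\le\tau. \tag{2.6}$$

Their information is $(1-\varepsilon)\mathcal E(v)$. This proves the first sentence of (B). Suppose that $\tau=M(\infty)$ and that (2.6) holds. Then $\min(v,u_\lambda)\in K$ cannot have smaller norm than $v$, so $v\le\inf_\lambda u_\lambda$. Both sides have squared norm $M(\infty)$, and so they are equal.

In (C), first let $\lambda>0$. Every $v$ satisfying (2.6) has

$$\mathcal E(v)\ge\mathcal E_\lambda(v)-\lambda\tau\ge\mathcal E_\lambda(u_\lambda)-\lambda\tau=\mathcal E(u_\lambda),$$

with equality throughout only if $v=u_\lambda$. The function $e(s)=\min_K\mathcal E_s$ is concave and has the continuous supergradient $M(s)$. Also $e(0+)=\inf_K\mathcal E$. Thus $e(\lambda)=\inf_K\mathcal E+\int_0^\lambda M$, and (2.5) follows.

If $\lambda=0$, minimality and (2.5) come from Lemma 2(iii). Any other minimizer has the same gradient as $u_0$, so it differs from $u_0$ by a constant. If this constant is nonzero, then $(c-u_0)^+\in\mathcal D$ for all real $c$. The inequality $\mathcal E(u_0,(c-u_0)^+)\ge0$ then forces $\nabla u_0=0$ on $\{u_0<c\}$, whence $I_0=0$.

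Since the minimum is attained, $I_0=0$ exactly when a constant satisfies (2.6). The assertion about mass follows from $\|u_\lambda\|^2=\min\{\tau,M(0)\}$.

For (D) we follow Huber (1964, Theorem 2). Let $f$ be the density of $F$ and put $f_t=(1-t)f_0+tf$. At almost every point, $|\nabla f_t|_\eta^2/f_t$ is convex in $t$ and $f_0>0$. The difference quotients at $t=0$ have nonnegative integrals, and they decrease as $t\downarrow0$. Monotone convergence gives

$$\int\left[-2\psi_0\cdot\eta\nabla f-|\psi_0|_\eta^2f\right]dm\ge I_0. \tag{2.7}$$

The integrand is at most $2|\nabla f|_\eta^2/f-\frac12|\psi_0|_\eta^2f$, so $\psi_0\in L^2(F)$. Now (2.7) implies $1/V(\psi_0,F)\ge I_0$. The other half of the saddlepoint property is the Cauchy–Schwarz inequality. The last assertion follows from $\int J(\psi)dF_0=I_0-\int|\psi-\psi_0|_\eta^2dF_0$. $\square$

Now let $d=1$, $\Omega=(a,b)$ and $\lambda>0$, and use continuous versions of the members of $\mathcal D$. Fix $c\in\Omega$. Minimize $\int_a^c(4\sigma v'^2+\lambda\nu v^2)dx$ subject to $v(c)=1$, and continue the minimizer to all of $\Omega$ as a solution $p$ of

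$$4(\sigma y')'=\lambda\nu y. \tag{2.8}$$

Define $q$ in the same way from $(c,b)$. The Euler equations and an integration by parts give, for $x\in\Omega$ and $v\in\mathcal D$,

$$\int_a^x(4\sigma p'v'+\lambda\nu pv)=4(\sigma p'v)(x),\qquad\int_x^b(4\sigma q'v'+\lambda\nu qv)=-4(\sigma q'v)(x). \tag{2.9}$$

Taking $v=p$ on $(a,x]$ in the first identity, and $v=q$ on $[x,b)$ in the second, shows that $pp'>0>qq'$. So $p$ and $q$ are positive, and $w=\sigma(p'q-pq')$ is a positive constant. These functions do not depend on $H$.

**THEOREM 4.** *If $d=1$, $K\ne\emptyset$ and $\lambda>0$, then for every $x\in\Omega$,*

$$u_\lambda(x)=\min\{\alpha p(x)+\beta q(x)\mid\alpha,\beta\ge0,\ \alpha p+\beta q\ge\sqrt h\ \text{ a.e.}\}. \tag{2.10}$$

PROOF. Write $u=u_\lambda$, $P=\sigma(p'u-pu')$ and $Q=\sigma(qu'-q'u)$. Let $\chi\ge0$ be Lipschitz, constant near $a$ and zero near $b$. By (2.9), $\mathcal E_\lambda(p,u\chi)=0$. Hence

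$$0\le\mathcal E_\lambda(u,p\chi)-\mathcal E_\lambda(p,u\chi)=-4\int\chi'P\,dx.$$

It follows that $P$ has a nonnegative nondecreasing version. In the same way $Q$ has a nonnegative nonincreasing version.

As a function of $y=p/q$, the ratio $u/q$ has derivative $Q/w$, and so it is concave. Since $wu=Qp+Pq$, its tangent lines have slope $Q/w\ge0$ and intercept $P/w\ge0$. Thus for each $x$ there is a combination $\alpha p+\beta q$, with $\alpha,\beta\ge0$, that majorizes $u$ and equals it at $x$.

Conversely, suppose that $\ell=\alpha p+\beta q\ge\varphi$ with $\alpha,\beta\ge0$. The function $r_t(x)=p(\min(x,t))\,q(\max(x,t))$ belongs to $\mathcal D$, and $\mathcal E_\lambda(r_t,v)=4wv(t)$ by (2.9). So for $s<t$ the function $\alpha r_t/q(t)+\beta r_s/p(s)$ is $\lambda$-superharmonic. It is at most $\ell$, and equals $\ell$ on $[s,t]$.

The least $\lambda$-superharmonic majorant $u^{s,t}$ of $\varphi1_{[s,t]}$ is therefore at most $\ell$. As $[s,t]$ increases to $\Omega$, the functions $u^{s,t}$ increase, and $\mathcal E_\lambda(u^{s,t})\le\mathcal E_\lambda(u)$. Their weak limit is a $\lambda$-superharmonic majorant of $\varphi$. Lemma 2(i) gives $u\le\ell$. $\square$

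REMARK 2.1. For continuous $h$, two-sided variations in (2.1) show that (2.8) holds on the open set $\{u_\lambda>\varphi\}$. There $J(\psi_0)=-\lambda$. Thus (2.10) produces all the intervals and constants in conditions (P.3) and (P.4) of CW at once. We do not assert the boundedness of $\psi_0\eta$ included in their (P.1); that product grows linearly in their Example 3.6.

**3. Examples.** In this section $\Omega=\mathbb R^d$, $\nu=1$, $\eta=\mathrm{Id}$, and $H$ is a probability with density $h$. So $\tau=1/(1-\varepsilon)$.

EXAMPLE 3.1. Let $d=1$, and put $h^*(x)=\lim_{\delta\downarrow0}\operatorname{ess\,sup}_{|y-x|<\delta}h(y)$. Then $K\ne\emptyset$ if and only if $\sum_j\operatorname{ess\,sup}_{[j,j+1]}h<\infty$, and in that case $M(\infty)=\int h^*$.

To see this, note that each $v\in K$ is continuous, so $v^2\ge h^*$, and that $\sup_{[j,j+1]}v^2\le C\int_j^{j+1}(v^2+v'^2)$. Conversely, if the sum is finite, interpolate linearly the values $\operatorname{ess\,sup}_{|y-j\delta|<\delta}\varphi(y)$ at the points $j\delta$. This gives members of $K$ whose squares tend to $h^*$, with domination, as $\delta\downarrow0$.

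Case (C) of Theorem 3 is therefore the case

$$\sum_j\operatorname{ess\,sup}_{[j,j+1]}h<\infty,\qquad(1-\varepsilon)\int h^*<1. \tag{3.1}$$

The second condition is automatic when the first holds and $h$ is almost everywhere continuous.

Assume (3.1). Here $p$ and $q$ are multiples of $e^{kx}$ and $e^{-kx}$, with $k=\sqrt\lambda/2$. By (2.10), $e^{kx}u_\lambda$ is the least concave majorant of $e^{kx}\varphi$ in the variable $e^{2kx}\in(0,\infty)$. For continuous $h$, writing the majorant as a supremum of chords gives (1.2).

Since $\alpha,\beta\ge0$, we have $|u_\lambda'|\le ku_\lambda$. This has three consequences.

First, $u_\lambda(x)\ge u_1(0)e^{-k|x|}$ for $\lambda\le1$, so $M(0)=\infty$. Hence $\lambda>0$ and $F_0$ is a probability.

Second, $|\psi_0|\le\sqrt\lambda$. On each interval where $f_0>(1-\varepsilon)h^*$, the score is either $\pm\sqrt\lambda$ or $\sqrt\lambda\tanh(k(\omega-x))$ for some $\omega$. The coth form (3.3) of CW is excluded for every $h$.

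Third, $\mathcal E(u_s)\le sM(s)\le\int_0^sM\to0$ as $s\downarrow0$. So (2.5) becomes

$$I_0=\int_0^\infty[(1-\varepsilon)M(s)-1]^+ds .$$

EXAMPLE 3.2. Let $H$ be uniform on $[-1,1]$, so that $I(H)=\infty$. Then $u_\lambda(x)=2^{-1/2}\exp(-k(|x|-1)^+)$ and $M(\lambda)=1+\lambda^{-1/2}$. We find

$$\sqrt\lambda=\frac{1-\varepsilon}{\varepsilon},\qquad I_0=\frac{(1-\varepsilon)^2}{\varepsilon},\qquad\psi_0(x)=\sqrt\lambda\,\operatorname{sign}(x)1_{\{|x|>1\}}.$$

Now let $G$ put mass $1/2$ at each of $\pm3$. Then $\int\psi_0^2dF=\lambda\varepsilon$, and $\int\psi_0(x-t)dF=-\sqrt\lambda(1-\varepsilon)t/2$ for small $|t|$. The M-estimator with score $\psi_0$ has asymptotic variance $4/I_0$. So for general $H$, the saddlepoint property in (D) cannot be extended to all of $\mathcal F$, although (A) still holds.

EXAMPLE 3.3. If $d\le4$, the measure $F_0$ of Theorem 3(C) is a probability, whatever $h$ and $\varepsilon$ may be. Otherwise $u_0$ would be a positive superharmonic function in $L^2(\mathbb R^d)$. Such a function is constant if $d\le2$, and is at least $c|x|^{2-d}$ for $|x|\ge1$ if $d\ge3$. Both possibilities contradict square integrability when $d\le4$.

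Let $d\ge5$, and suppose that $h(x)\le C(1+|x|^2)^{-s}$ for some $s>d/2$. We may assume $s\le d-2$. The function $(1+|x|^2)^{-s/2}$ belongs to $\mathcal D$ and has Laplacian

$$-s(1+|x|^2)^{-s/2-2}\,[d+(d-2-s)|x|^2]\le0.$$

Hence $M(0)<\infty$. For every $\varepsilon>1-1/M(0)$, the measure $F_0$ is substochastic and $\psi_0$ does not depend on $\varepsilon$. Example 3.5 of CW exhibits substochastic solutions for $t$-densities in dimension five and higher. We now see that five is the critical dimension in general.

EXAMPLE 3.4. Let $H=N(0,\mathrm{Id})$ and $d\ge2$. By uniqueness $F_0$ is spherical, so it solves the spherical problem of Huber (1977) and CW. For $I(F)<\infty$, let $\mathbf I(F)=\int\nabla f\,\nabla f^{T}/f\,dx$. The information bound for mean squared error is $\operatorname{tr}\mathbf I(F)^{-1}$. Among spherical members of $\mathcal F$, its maximum is $d^2/I_0$. The next result shows when nonspherical contamination can do more harm.

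**THEOREM 5.** *For each $d\ge2$ there are $0<\varepsilon_1\le\varepsilon_2<1$ with the following properties in the normal model.*

(i) *If $\varepsilon<\varepsilon_1$, then $\operatorname{tr}\mathbf I(F)^{-1}\le d^2/I_0$ for all $F\in\mathcal F$ with finite information, with equality only at $F_0$.*

(ii) *If $\varepsilon>\varepsilon_2$, some centrally symmetric probability $F\in\mathcal F$ with finite information has $\operatorname{tr}\mathbf I(F)^{-1}>d^2/I_0$.*

PROOF. We first describe $u_\lambda$. With $r=|y|$, the function

$$q(r)=\int_1^\infty e^{-\sqrt\lambda\,rt/2}(t^2-1)^{(d-3)/2}dt$$

solves $4\Delta q=\lambda q$ for $r>0$. It is log-convex, and $\xi=-2q'/q$ is decreasing and exceeds $\sqrt\lambda$. Let $b$ solve $\xi(b)=b$. From $2\xi'+2(d-1)\xi/r-\xi^2=-\lambda$ we obtain $b^2-2(d-1)\le\lambda\le b^2$.

Let $u=\varphi$ for $r\le b$, and $u=\varphi(b)q/q(b)$ for $r>b$. Then $u$ is $C^1$, and $u>\varphi$ for $r>b$. Also $\lambda u-4\Delta u=(\lambda+2d-r^2)\varphi1_{\{r<b\}}\ge0$. So (2.1) holds, and $u=u_\lambda$. In particular $M(\lambda)>1=M(\infty)$, so $\lambda\to\infty$ and $b\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$ the field $\psi_0$ is bounded and Lipschitz, and

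$$\psi_0(y)=y,\quad J(\psi_0)=2d-r^2\quad(r<b);\qquad J(\psi_0)=-\lambda\quad(r>b).$$

Thus $J(\psi_0)\ge-\lambda$ and $|J(\psi_0)|\le2d+r^2$.

Let $N$ be symmetric with Frobenius norm $|N|\le\frac12$, and put $W=\mathrm{Id}+N$. Fix a smooth radial cutoff $\chi$ that equals 1 for $r\le1$ and 0 for $r\ge2$. For $R\ge1$ define

$$\psi_N(y)=\psi_0(y)+\chi(y/R)Ny .$$

For fixed $R$ and all small $\varepsilon$, we have $b>2R$ and $J(\psi_N)\ge-\lambda$, uniformly in $N$. Write $T=W^{1/2}$. Integrate the inequality $|T\nabla f+\psi_N(T^{-1}x)f|^2/f\ge0$ and use integration by parts. This gives

$$\operatorname{tr}W\mathbf I(F)\ge\int J(\psi_N)(T^{-1}x)\,dF\ge(1-\varepsilon)\int J(\psi_N)\,n_W\,dy-\varepsilon\lambda=:L(N), \tag{3.2}$$

where $n_W$ is the $N(0,W^{-1})$ density. We have $L(0)=\int J(\psi_0)dF_0=I_0$. By rotation invariance, the gradient of $L$ at 0 is a multiple of $\mathrm{Id}$.

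Now $J(\psi_N)(y)$ is a quadratic polynomial in $N$. Its coefficients are bounded by $C(1+r^2)$, where $C$ depends only on $d$ and $\chi$. For $r<R$ it equals $2\operatorname{tr}W-|Wy|^2$. The integral of this last expression against $n_W$, over all of $\mathbb R^d$, is $\operatorname{tr}W$, which is affine in $N$. The Hessian of $L$ is therefore bounded by $C'\int_{r>R}(1+r)^6e^{-r^2/4}dy$. Fix $R$ so large that

$$L(N)\ge I_0-|N|^2/9\qquad\text{whenever }\operatorname{tr}N=0,\ |N|\le\tfrac12. \tag{3.3}$$

Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $F$. For a unit vector $a$ and Huber's score $\zeta$ with truncation point $c$,

$$a\cdot\mathbf I(F)a\ge\int(2\zeta'-\zeta^2)(a\cdot x)\,dF\ge(1-\varepsilon)\int(2\zeta'-\zeta^2)\,d\Phi-\varepsilon c^2,$$

where $\Phi$ is the standard normal distribution function. Taking $c=\varepsilon^{-1/4}$ gives $\mathbf I(F)\ge(1-o(1))\mathrm{Id}$. Since $I_0\le I(H)=d$, it follows that $I_0\to d$.

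Suppose that $\operatorname{tr}\mathbf I(F)^{-1}\ge d^2/I_0$. This is at least $d$, so every eigenvalue of $\mathbf I(F)$ is $1+o(1)$. Write $\mathbf I(F)=\mu\,\mathrm{Id}+S$ with $\operatorname{tr}S=0$. Then (3.2) and (3.3), with $N=-3S$, give $d\mu\ge I_0+2|S|^2$. If $s_j$ are the eigenvalues of $S$, then

$$\operatorname{tr}\mathbf I(F)^{-1}=\frac d\mu+\sum_j\frac{s_j^2}{\mu^2(\mu+s_j)}\le\frac{d^2}{I_0+2|S|^2}+(1+o(1))|S|^2=\frac{d^2}{I_0}-(1+o(1))|S|^2 .$$

For small $\varepsilon$ this forces $S=0$. Then $I(F)\le I_0$, and $F=F_0$ by Theorem 3. This proves (i).

For (ii), let $\varepsilon\ge\frac12$ and $\kappa=2(1-\varepsilon)$. Since $e^{-x^2/2}\le e^{\kappa^2/2-\kappa|x|}$, the density $(\kappa/2)e^{-\kappa|x|}$ dominates $(1-\varepsilon)\Phi'(x)$. Its product with $d-1$ standard normal densities belongs to $\mathcal F$ and has $\operatorname{tr}\mathbf I^{-1}>\kappa^{-2}$.

On the other hand, apply Sobolev's inequality to $v=\sqrt{f_0}\ge\sqrt{(1-\varepsilon)h}$. For $d\ge3$ it gives $I_0\ge c(1-\varepsilon)$. For $d=2$, the Gagliardo–Nirenberg inequality $\int v^6\le C\int v^2\,(\int|\nabla v|^2)^2$ gives $I_0\ge c(1-\varepsilon)^{3/2}$. In both cases $d^2/I_0=o(\kappa^{-2})$ as $\varepsilon\to1$. $\square$

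We have not determined whether $\varepsilon_1$ and $\varepsilon_2$ can be taken equal.

**4. Theory for arbitrary symmetric contamination.** Return to Example 3.1, with $H$ symmetric and (3.1) in force. By uniqueness $F_0$ is symmetric. Let $\mathcal F_s$ consist of all symmetric probabilities in $\mathcal F$, including those with atoms. We observe $X_1,\dots,X_n$, independently distributed as $F(\cdot-\theta)$ with $F\in\mathcal F_s$.

Rieder (2014) remarks that Huber's monotone estimator converges uniformly on its symmetric neighbourhood. Here the score may redescend and may jump at atoms of $F$, so a root has to be selected and a different argument is needed.

Let $\tilde\theta_n$ be an equivariant measurable choice of $t$ minimizing the Kolmogorov distance between the empirical distribution and its reflection about $t$ (Schuster and Narvarte, 1973). Put $\delta_n=n^{-1/2}\log n$ and $S_n(t)=\sum_i\psi(X_i-t)$. Define the M-estimator

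$$T_n(\psi)=\sup\{t\mid|t-\tilde\theta_n|\le\delta_n,\ S_n(t)\ge0\},$$

taking the value $\tilde\theta_n$ if the set is empty.

**LEMMA 6.** *Let $\psi$ be odd, with $|\psi|\le c$ and with $\psi(x)+cx$ nondecreasing. Suppose that*

$$\liminf_{t\downarrow0}\inf_{F\in\mathcal F_s}\int\left[\frac{\psi(x+t)-\psi(x-t)}t-\psi^2(x)\right]dF\ge i_0>0. \tag{4.1}$$

*Then, for every $z>0$,*

$$\limsup_n\sup_{\theta,\,F\in\mathcal F_s}P\big(\sqrt{ni_0}\,|T_n(\psi)-\theta|>z\big)\le2(1-\Phi(z)).$$

PROOF. Take $\theta=0$. It suffices to consider a sequence $F=F_n$ in $\mathcal F_s$ along which $\int\psi^2dF\to B$. By Lindeberg's theorem, $S_n(0)/\sqrt n$ tends in law to $N(0,B)$.

Let $\Delta_n$ be the Kolmogorov distance between the empirical distribution and $F$. It is $O_P(n^{-1/2})$ uniformly in $F$. The distance between $F$ and its reflection about $\tilde\theta_n$ is at most $4\Delta_n$. That reflection is the translate of $F$ by $2\tilde\theta_n$. So the distance is at least

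$$(1-\varepsilon)\sup_xH\big((x,x+2|\tilde\theta_n|]\big)\ge c_H\min(|\tilde\theta_n|,1)$$

for a constant $c_H>0$ not depending on $F$. Hence $P(|\tilde\theta_n|\le\delta_n/2)\to1$.

For $0<t\le1$, put $Y_t(x)=\psi(x)-\psi(x-t)+ct$. This takes values in $[0,3c]$ and is nondecreasing in $t$. Let $A=(B+i_0)/2$. By symmetry and (4.1), uniformly for $t\le4\delta_n$,

$$\int Y_t\,dF=ct+\tfrac12\int[\psi(x+t)-\psi(x-t)]\,dF\ge t(c+A-o(1)).$$

Fix $y>0$ and $0<\gamma<1$. For $y/\sqrt n\le t\le4\delta_n$ and large $n$, Chernoff's bound gives

$$P\Big(\sum_iY_t(X_i)<(1-\gamma)n\int Y_t\,dF\Big)\le\exp(-\gamma^2y\sqrt n/6).$$

Apply this at the $O(\log\log n)$ points $(1+\gamma)^jy/\sqrt n$ in that range, and use monotonicity between them. Note that $S_n(t)=S_n(0)+nct-\sum_iY_t(X_i)$. Given $0<A'<A$, a small enough $\gamma$ therefore yields, with probability tending to one,

$$S_n(t)\le S_n(0)-A'nt\qquad\text{for all }t\in[y/\sqrt n,\,2\delta_n].$$

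By reflection, with probability tending to one, $S_n(-t)\ge S_n(0)+A'nt$ on the same range.

On these events, $|S_n(0)|<A'y\sqrt n$ implies $|T_n(\psi)|\le y/\sqrt n$. Let $n\to\infty$ and then $A'\uparrow A$. Since $A\ge\sqrt{Bi_0}$, the result follows on taking $y=z/\sqrt{i_0}$. $\square$

At its jumps, define $\psi_0$ as the average of its one-sided limits.

**THEOREM 7.** *Let $H$ be a symmetric probability on the line satisfying* (3.1). *For estimators $T_n$, put*

$$R_n(T_n,z)=\sup_{\theta,\,F\in\mathcal F_s}P\big(\sqrt{nI_0}\,|T_n-\theta|>z\big).$$

(i) *Every sequence of estimators has $\liminf_nR_n(T_n,z)\ge2(1-\Phi(z))$ for all $z>0$.*

(ii) *There are odd $\psi_n\in\Psi_c$ such that $R_n(T_n(\psi_n),z)\to2(1-\Phi(z))$ for all $z>0$.*

(iii) *If $h$ is continuous, the same limit holds for $T_n(\psi_0)$.*

PROOF. The location family of $F_0$ is differentiable in quadratic mean, with information $I_0$. Part (i) is the local asymptotic minimax theorem for this family (van der Vaart, 1998, Theorem 8.11), with loss $1_{\{|x|>z/\sqrt{I_0}\}}$.

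For (ii), use (2.3) to choose $\psi^{(j)}\in\Psi_c$ with $\min_{\mathcal F}\int J(\psi^{(j)})dF\ge I_0(1-2^{-j})$. Since $J$ is concave and $\mathcal F$ is invariant under reflection, we may replace $\psi^{(j)}$ by its odd part. Its derivative is uniformly continuous, so (4.1) holds with $i_0=I_0(1-2^{-j})$. Apply Lemma 6 and let $j=j_n\to\infty$ sufficiently slowly. A diagonal choice handles all rational $z$, and monotonicity handles the rest.

For (iii), write $u=u_\lambda$. Since $u$ is $\lambda$-superharmonic, $\rho=(\lambda u-4u'')/u$ is a nonnegative measure, and

$$2\,d\psi_0=d\rho+(\psi_0^2-\lambda)\,dx. \tag{4.2}$$

Thus $\psi_0(x)+\lambda x/2$ is nondecreasing. Also $\psi_0$ is odd and $|\psi_0|\le\sqrt\lambda$. By Remark 2.1, $\rho$ is carried by $\{u=\varphi\}$. Testing against compactly supported cutoffs of $u$ therefore gives

$$(1-\varepsilon)\int h\,d\rho=(1-\varepsilon)\int u^2d\rho=(1-\varepsilon)\mathcal E_\lambda(u)=I_0+\lambda. \tag{4.3}$$

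Put $\rho_t(x)=\rho((x-t,x+t))/(2t)$. By (4.2), the variation of $\psi_0$ on $(x-t,x+t)$ is at most $t(\rho_t(x)+\lambda)$. So the average of $\psi_0^2$ over this interval is at least $\psi_0^2(x)-2\sqrt\lambda\,t(\rho_t(x)+\lambda)$. All jumps of $\psi_0$ are upward, and integration of (4.2) gives, for every $x$,

$$\frac{\psi_0(x+t)-\psi_0(x-t)}t-\psi_0^2(x)\ge(1-2\sqrt\lambda\,t)\rho_t(x)-\lambda-2\lambda^{3/2}t .$$

For every $F\in\mathcal F_s$,

$$\int\rho_t\,dF\ge(1-\varepsilon)\int\left[\frac1{2t}\int_{y-t}^{y+t}h(x)\,dx\right]d\rho(y).$$

The right side does not involve $F$. By continuity of $h$, Fatou's lemma and (4.3), its lower limit as $t\downarrow0$ is at least $I_0+\lambda$. Hence (4.1) holds with $i_0=I_0$, and Lemma 6 completes the proof. $\square$

For location on the line, part (iii) replaces the conditions on $\psi_0'$ in Theorem 3(C) of CW by continuity of $h$. Example 3.2 shows that continuity cannot simply be omitted.

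### REFERENCES

COLLINS, J. R. and WIENS, D. P. (1985). Minimax variance M-estimators in ε-contamination models. *Ann. Statist.* **13** 1078–1096.

DAYANIK, S. and KARATZAS, I. (2003). On the optimal stopping problem for one-dimensional diffusions. *Stochastic Process. Appl.* **107** 173–212.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

FENG, O. Y., KAO, Y.-C., XU, M. and SAMWORTH, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

GILBARG, D. and TRUDINGER, N. S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

HUBER, P. J. (1974). Fisher information and spline interpolation. *Ann. Statist.* **2** 1029–1033.

HUBER, P. J. (1977). Robust covariances. In *Statistical Decision Theory and Related Topics, II* (S. S. Gupta and D. S. Moore, eds.). Academic, New York.

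HUBER, P. J. (1981). *Robust Statistics*. Wiley, New York.

KINDERLEHRER, D. and STAMPACCHIA, G. (1980). *An Introduction to Variational Inequalities and Their Applications*. Academic, New York.

KOENKER, R. and GU, J. (2026). A note on robustifying empirical Bayes. arXiv:2603.00704.

RIEDER, H. (2014). Neighborhoods as nuisance parameters? Robustness vs. semiparametrics. arXiv:1412.1711.

RUCKDESCHEL, P. (2010). Fisher information in group-type models. arXiv:1005.1027.

SCHUSTER, E. F. and NARVARTE, J. A. (1973). A new nonparametric estimator of the center of a symmetric distribution. *Ann. Statist.* **1** 1096–1104.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
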